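# Sums of squares and the expressive power of parameterized Gaussian Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lifting, Gaussian Bayesian networks, Expressivity, Sums of squares

## Abstract

A parameterized Gaussian Bayesian network has finitely many parameters, yet it defines a distribution for every choice of domain sizes. Existing work computes these distributions from a given network. This article asks which families of distributions can occur at all when latent variables are unrestricted. We give a complete answer for the covariance of queries in which whole parameterized random variables are observed. If logical variables may share a domain, a family occurs exactly when it has Kronecker structure with rational coefficient functions and stays pole-free and positive definite at all nonnegative *real* domain sizes. We also give an exact criterion for distinct domains. Without evidence, sums of squares take the place of positivity. This condition is exact for distinct domains if zero node variances are admitted, and we settle positive variances for one logical variable. Evidence thus supplies the denominators of Hilbert's seventeenth problem. In particular, some cubic polynomial in three domain sizes is a conditional variance, although no marginal variance stays within a constant factor of it.

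## 1. Introduction

Lifted probabilistic models describe groups of indistinguishable random variables (randvars) by means of logical variables (logvars) [2]. One such model covers populations of every size. Hartwig, Möller, and Braun [1] develop this idea for Gaussian Bayesian networks (GBNs) whose nodes are parameterized randvars (PRVs). They show that the covariance blocks are sums of Kronecker products of identity and all-ones matrices, and they answer queries by calculating with the coefficients.

We study the converse of their construction. On the ground level, every nondegenerate Gaussian distribution comes from a GBN. On the lifted level, a modeler may also want to prescribe how variances and regression weights change with the number of patients or medicines. *Which prescriptions can a single parameterized GBN meet for all domain sizes?*

Being a valid distribution at every size is not enough. For instance, no network gives a propositional randvar the variance $1+8(n-1)(n-2)$ for all population sizes $n$, because this expression is negative at $n=3/2$. Our contributions are as follows, where evidence always consists of whole PRVs.

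1. We encode the lifted joint distribution for all domain sizes in one matrix function, its *symbol*.
2. We characterize the marginal covariances for one logvar (Theorem 1), for any number of logvars if zero node variances are admitted (Theorem 2), and on finite sets of domain sizes (Theorem 3). These results concern logvars with distinct domains.
3. As our main result, we characterize the conditional covariances for any number of logvars, with distinct domains (Theorem 4) and with shared domains (Theorem 5). All node variances are positive here.
4. We show that evidence adds expressive power even among polynomial variances (Theorem 6), and that each increase in the number of logvars per PRV adds expressive power as well (Theorem 7).

Section 2 fixes notation, Section 3 discusses related work, and Section 4 sets up an example. Section 5 constructs the symbol. Sections 6 and 7 treat networks without and with evidence. Section 8 analyzes complexity, and Section 9 concludes.

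## 2. Basic concepts and notation

### 2.1. Parameterized Gaussian Bayesian networks

The logvars are the elements of $[k]=\{1,\dots,k\}$. Their domain sizes form a vector $n\in\mathbb N^k$ of positive integers. A PRV $s$ has a logvar set $L_s\subseteq[k]$. Its grounding $gr(s)$ contains one randvar $X_s(c)$ for each assignment $c$ of constants to $L_s$.

**Definition 1** *(Network).* A *network* is a finite directed acyclic graph of PRVs with node variances $\lambda_s>0$ and edge weights $\zeta_{st}$, none of which depends on $n$. We set $\zeta_{st}=0$ if there is no edge $s\to t$. The ground model is

$$X_t(c)=\sum_s\zeta_{st}\sum_{c'\sim c}X_s(c')+\varepsilon_t(c),\tag{1}$$

where $c'\sim c$ means agreement on $L_s\cap L_t$, and the $\varepsilon_t(c)\sim\mathcal N(0,\lambda_t)$ are independent.

This is the model of [1]. Its node means only shift each PRV by a constant, so we set them to zero.

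For $A\subseteq L_s\cap L_t$, let $\Pi^A_{st}$ be the 0/1 matrix on $gr(s)\times gr(t)$ that indicates agreement on $A$. It is the Kronecker product with identity factors on $A$ and all-ones factors elsewhere. By [1, Lemma 3], the covariance blocks of a network have the form

$$\Sigma_{st}=\sum_{A\subseteq L_s\cap L_t}\rho^A_{st}\,\Pi^A_{st},\qquad\rho^A_{st}=\rho^A_{ts}.\tag{2}$$

### 2.2. Families of distributions

**Definition 2** *(Conditional family, marginal family).* Fix *visible* PRVs $O=\{1,\dots,m\}$. A *family* assigns a covariance matrix $\Sigma(n)$ on $gr(O)$ to every $n\in\mathbb N^k$. It is *conditional* if one network contains $O$ and a set $E$ of further PRVs such that $P(gr(O)\mid gr(E)=e)$ has covariance $\Sigma(n)$ for all $n$. It is *marginal* if this holds with $E=\emptyset$.

The network may contain any number of latent PRVs. The conditional covariance does not depend on the values $e$.

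By default, a network uses only the logvars in $[k]$, whose domains are distinct. A network with *shared domains* may use additional logvars in its non-visible PRVs. Each of them ranges over the domain of a logvar in $[k]$ but counts as a separate logvar in Eq. (1).

### 2.3. Positive polynomials

Let $x=(x_1,\dots,x_k)$. For $A\subseteq[k]$, we write $x^A=\prod_{i\in A}x_i$. For an integer vector $\alpha$, we write $\operatorname{odd}(\alpha)$ for the set of positions of its odd entries. Throughout,

$$\omega(x)=\prod_i(1+x_i^2).$$

Inequalities between functions of $x$ are meant at every real point. A matrix is a *sum of squares* if it equals $\sum_jv_jv_j^T$ for polynomial vectors $v_j$. We use three classical results.

**Fact 1** (Krivine and Stengle, see [6, Section 4.4]). If a polynomial $f$ is positive on $\mathbb R^k$, then $\sigma_1f=1+\sigma_2$ for some sums of squares $\sigma_1,\sigma_2$.

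**Fact 2** ([6, Proposition 2.6.2]). A continuous semialgebraic function on a closed semialgebraic subset of $\mathbb R^k$ is bounded in absolute value by $\kappa\omega^d$ for some $\kappa>0$ and $d\in\mathbb N$.

**Fact 3** (Jakubovič, see [7]). A symmetric polynomial matrix in one variable that is positive semidefinite on $\mathbb R$ is a sum of squares.

## 3. Related work

GBNs go back to Shachter and Kenley [5]. They were lifted without overlapping logvars in [3] and with overlaps in [4], and [1] unifies both cases. These papers establish that the form (2) is necessary. To our knowledge, neither the possible dependence of its coefficients on $n$ nor a sufficient condition has been given.

The closest questions concern discrete models. Poole et al. [8] analyze how probabilities vary with the population size. Kazemi et al. [9] show that relational logistic regression represents polynomial decision thresholds. Buchman and Poole [10] prove limits on the aggregators that Markov logic can represent. Kuželka [11] obtains all count distributions on a fixed domain by using complex weights. Jaeger and Schulte [12] characterize projective families, whose marginals do not depend on the population size.

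For propositional networks, Sullivant [13] studies algebraic constraints on the covariance, and Kela et al. [14] derive semidefinite constraints from a given latent structure. There the graph is fixed, whereas we quantify over all graphs. Sums of squares also delimit a class of probabilistic circuits in the work of Loconte et al. [15], where the squared functions take the values of randvars as arguments. In our setting, the arguments are square roots of domain sizes.

Several of our tools are classical. The basis in Section 5 is the decomposition into strata from the analysis of variance [16,17]. The degree reduction in Theorem 1 follows the idea of minimal polynomial bases [19]. Lemma 5 is a strict form of the matrix version of Hilbert's seventeenth problem [18], proved by the usual diagonalization. The polynomials in Theorem 6, and the reasons why they are not sums of squares, are due to Motzkin and Robinson [20]. The correspondence with networks and the network constructions are the new parts.

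## 4. A running example

We borrow three PRVs from the example in [1]: the effectiveness $\mathit{Eff}(M)$ of a medicine, the severity $\mathit{Sev}(P)$ of a patient's disease, and the intake $\mathit{Int}(M,P)$. Their node variances are 1, 2, and 3. The edges $\mathit{Eff}\to\mathit{Int}$ and $\mathit{Sev}\to\mathit{Int}$ have weights 2 and 5. According to [1, Example 8], the covariance block of $\mathit{Int}$ is

$$3\,\Pi^{\{M,P\}}+4\,\Pi^{\{M\}}+50\,\Pi^{\{P\}}.\tag{3}$$

## 5. Constructing the symbol of a network

This section replaces the coefficients in Eq. (2) by one matrix function. The variable $x_i$ stands for $\sqrt{n_i}$.

### 5.1. Graded matrices and their groundings

**Definition 3** *(Regular, graded, typed).* A function is *regular* if it is a quotient of polynomials whose denominator has no real zero. It has *parity* $A$ if it is odd in $x_i$ for $i\in A$ and even in the other variables. A matrix indexed by PRVs is *graded* if its entry $(s,t)$ is regular of parity $L_s\triangle L_t$. A vector has *type* $A$ if its entry $s$ has parity $A\triangle L_s$. It is *typed* if it has some type.

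Graded matrices are closed under sums, products, and transposes. They are also closed under inversion of matrices that are invertible at every real point.

For each logvar $i$, fix an orthonormal basis $u_{i,0},\dots,u_{i,n_i-1}$ of $\mathbb R^{n_i}$ with $u_{i,0}=\mathbf 1/\sqrt{n_i}$. For a multi-index $j$ with $0\le j_i<n_i$, let $B(j)=\{i:j_i\ne0\}$. The vectors $\bigotimes_{i\in L_s}u_{i,j_i}$ with $B(j)\subseteq L_s$ form an orthonormal basis of $\mathbb R^{gr(s)}$. We label them $(s,j)$. Let $\xi_B(n)$ be the point whose coordinate $i$ is $0$ for $i\in B$ and $\sqrt{n_i}$ otherwise.

**Definition 4** *(Grounding, symbol).* Let $F$ be graded. In the basis above, $gr_n(F)$ has the entry $F_{st}(\xi_{B(j)}(n))$ between $(s,j)$ and $(t,j)$, and zero between different multi-indices. We call $F$ the *symbol* of $n\mapsto gr_n(F)$.

**Lemma 1.** *The map $gr_n$ preserves sums, products, transposes, identities, and inverses. A family has at most one symbol. An entry $x^{L_s\setminus A}x^{L_t\setminus A}$ at position $(s,t)$ grounds to the block $\Pi^A_{st}$.*

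**Proof.** In the first claim, only products need an argument. Let $B\subseteq L_s\cap L_t$. If $B\not\subseteq L_u$, then $F_{su}$ is odd in some $x_i$ with $i\in B$ and vanishes at $\xi_B(n)$. Hence only PRVs $u$ with $B\subseteq L_u$ contribute to $(FG)_{st}(\xi_B(n))$. These are exactly the terms of the ground product.

The multi-index $j=0$ reveals $F(\sqrt{n_1},\dots,\sqrt{n_k})$. These values for all $n$ determine a rational function.

The last claim holds factor by factor. An identity factor is unchanged by the change of basis, a square all-ones factor is $n_iu_{i,0}u_{i,0}^T$, and an all-ones vector is $\sqrt{n_i}\,u_{i,0}$. □

By Lemma 1, a matrix of the form (2) is block diagonal in our basis. Its block for a multi-index with $B(j)=B$ is indexed by the PRVs whose logvar sets contain $B$, and equals

$$\Sigma^B_{st}(n)=\sum_{B\subseteq A\subseteq L_s\cap L_t}\rho^A_{st}(n)\sqrt{n^{L_s\setminus A}\,n^{L_t\setminus A}}.\tag{4}$$

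We call $\Sigma^B(n)$ a *stratum*. It *occurs* at $n$ if $n_i\ge2$ for all $i\in B$.

### 5.2. The symbol of a query

For a network, put $Z_{st}=\zeta_{st}x^{L_s\triangle L_t}$ and $\Lambda=\operatorname{diag}(\lambda)$, and let

$$C=(I-Z^T)^{-1}\Lambda(I-Z)^{-1}.$$

For each real $x$, this is the covariance of a propositional GBN with one node per PRV and weights $Z(x)$. We call it the *GBN at $x$*.

With $e_s$ denoting the unit vectors of $\mathbb R^O$, we define the *path vector* of a PRV $u$ in reverse topological order by

$$p_u=[u\in O]\,e_u+\sum_w\zeta_{uw}\,x^{L_u\triangle L_w}\,p_w.\tag{5}$$

It is a polynomial vector of type $L_u$.

**Lemma 2.** *The marginal covariance, the conditional covariance, and the regression matrix $\Sigma_{OE}\Sigma_{EE}^{-1}$ of a network have symbols, given by the same quantities in the GBN at $x$. The marginal symbol is*

$$C_{OO}=\sum_u\lambda_u\,p_up_u^T.\tag{6}$$

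*The symbol $F$ of a conditional covariance satisfies $\omega F\succeq cI$ for some $c>0$.*

**Proof.** By Lemma 1 with $A=L_s\cap L_t$, the ground weight matrix is $gr_n(Z)$. The three quantities arise from it and from $gr_n(\Lambda)$ by the operations of Lemma 1 and by selecting whole PRVs. This proves the first claim.

The identity $(I-Z)^{-1}=I+Z(I-Z)^{-1}$ shows that $p_u$ is row $u$ of $(I-Z)^{-1}$, restricted to $O$. This gives Eq. (6).

The entries of $I-Z$ are $O(\sqrt\omega)$. So $K=C^{-1}=(I-Z)\Lambda^{-1}(I-Z^T)$ satisfies $K\preceq(\omega/c)I$ for some $c>0$. The matrix $F$ is a principal submatrix of the inverse of a principal submatrix of $K$. Hence $F\succeq(c/\omega)I$. □

**Example 1.** With $\mathit{Int}$ visible, the path vectors of $\mathit{Int}$, $\mathit{Eff}$, and $\mathit{Sev}$ are $1$, $2x_P$, and $5x_M$. The symbol is $3+4x_P^2+50x_M^2$, in agreement with Eq. (3). The symbol of $\mathit{Eff}$ given $\mathit{Int}$ is

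$$\frac{3+50x_M^2}{3+4x_P^2+50x_M^2}.$$

For three medicines and two patients, the normalized sum of the effectiveness values thus has conditional variance $153/161$. Setting $x_M=0$ gives $3/11$ for each normalized contrast between medicines.

**Lemma 3.** *A graded sum of squares is a sum of squares of typed vectors.*

**Proof.** Sorting monomials by parity splits each vector into typed components, $v=\sum_Av^{(A)}$. Entry $(s,t)$ of $v^{(A)}(v^{(A')})^T$ has parity $L_s\triangle L_t\triangle A\triangle A'$. Since the total has parity $L_s\triangle L_t$, the terms with $A\ne A'$ cancel. □

## 6. Representing families without evidence

Equation (6) shows that marginal symbols are sums of squares. The difficulty in reversing it is that an edge multiplies by a square-free monomial only. Higher degrees require intermediate PRVs, and each of them adds noise of its own.

### 6.1. The base case of one logvar

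**Theorem 1.** *Let $k=1$. A family is marginal if and only if it has a polynomial symbol $F$ such that*

*(a) $(1+x^2)F\succeq cI$ for some $c>0$, and*

*(b) for some ordering of $O$, the leading principal minors $D_1,\dots,D_m$ of $F$ have nondecreasing degrees.*

**Proof.** Put $D_0=1$. For necessity, Lemma 2 gives a polynomial symbol with (a). Order $O$ topologically. In the GBN at $x$, the ratio $D_s/D_{s-1}$ is the variance of $s$ given the earlier visible nodes. It is at least $\lambda_s$, which gives (b). We prove sufficiency in four steps.

*Step 1: Admissible path vectors.* For a rational vector $v$, let $\|v\|^2=v^TF^{-1}v$. Let $\operatorname{ord}(v)$ be half the degree of this rational function, with $\operatorname{ord}(0)=-\infty$. Then

$$\operatorname{ord}(v+w)\le\max(\operatorname{ord}v,\operatorname{ord}w),\qquad\operatorname{ord}(hv)=\deg h+\operatorname{ord}v$$

for every rational function $h$. Let $V$ be the real vector space of polynomial vectors of order at most 0. It has finite dimension because $vv^T\preceq\|v\|^2F$. The map $v\mapsto((-1)^{|L_s|}v_s(-x))_s$ preserves the order, so $V$ contains the typed components of its elements.

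*Step 2: Reducing degrees.* Call a subspace $W\subseteq V$ *closed* if $xW\cap V\subseteq W$. For closed $W$ and an integer $d\ge0$, we claim that

$$v\in\mathbb R[x]W\ \text{ and }\ \operatorname{ord}v\le d\quad\Longrightarrow\quad v\in W+xW+\dots+x^dW.\tag{7}$$

Write $v=\sum_{i=0}^rx^iw_i$ with $w_i\in W$ and $r$ minimal. If $r>d$, then $x^rw_r=v-\sum_{i<r}x^iw_i$ has order at most $r-1$. Thus $xw_r$ lies in $V$ and hence in $W$. It can be absorbed into $w_{r-1}$, contradicting minimality.

*Step 3: Building the graph.* Let $\mathcal M_s$ be the $\mathbb R[x]$-module of polynomial vectors supported on the coordinates $s,\dots,m$, and let $V_s=V\cap\mathcal M_s$. This subspace is closed. By downward induction, we build a graph with visible PRVs $s,\dots,m$ whose path vectors span $V_s$ and generate $\mathcal M_s$. We start with the empty graph for $s=m+1$.

Each new PRV receives outgoing edges only, so earlier path vectors do not change. If they span $W$, then any vector of type $L_u$ in $W+xW$ can be obtained as the sum in Eq. (5), by taking typed components.

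Assume the graph for $s+1$ is built. At each $x$, the minimum of $\|e_s+r\|^2$ over vectors $r$ supported on the coordinates after $s$ is $D_{s-1}/D_s$, by the Schur complement formula. By (b), this has degree at most 0. The minimizer is rational in $x$, so it is a combination of vectors from $V_{s+1}$ with rational functions as coefficients. Replacing these coefficients by their polynomial parts changes it by a vector of negative order.

Hence some $r\in\mathcal M_{s+1}$ satisfies $e_s+r\in V$, and we may take $r$ of type $L_s$. By (a), $\operatorname{ord}e_s\le1$, so $\operatorname{ord}r\le1$. Now Eq. (7) gives $r\in V_{s+1}+xV_{s+1}$. We can therefore add the visible PRV $s$ with path vector $e_s+r$.

The span $W\subseteq V_s$ of the path vectors now generates $\mathcal M_s$. While $W$ is not closed, add a latent PRV whose path vector is a typed element of $(xW\cap V)\setminus W$. This terminates because $V$ has finite dimension. Then Eq. (7) with $d=0$ gives $W=V_s$.

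*Step 4: Choosing variances.* The final path vectors span $V$, and each $\|p_u\|$ is bounded on $\mathbb R$. Give every PRV a variance $\delta>0$ so small that $F-\delta\sum_up_up_u^T\succeq0$. By Fact 3 and Lemma 3, this difference is $\sum_jv_jv_j^T$ with typed $v_j$. Since $v_jv_j^T\preceq F$, we have $v_j\in V$. For each $j$, add a latent PRV with variance 1 and path vector $v_j$. By Eq. (6), the symbol is $F$. □

In particular, for one logvar, every polynomial that is positive on $[0,\infty)$ is the marginal variance of a propositional randvar.

### 6.2. Allowing for several logvars

For several logvars, we choose the intermediate variances so that all noise adds up to a known scalar factor. For $\alpha\in\{0,\dots,N\}^k$, write $\binom N\alpha=\prod_i\binom N{\alpha_i}$.

**Lemma 4** *(Grid network).* *Let $G=\sum_{j=1}^r\gamma_jv_jv_j^T$, where $\gamma_j>0$, each $v_j$ is a polynomial vector of type $A_j$, and $v_s=e_s$ for $s\le m$. Let $N$ bound the degree of every $v_j$ in every variable. Then $\omega^NG$ is the marginal symbol of a network with PRVs $(j,\alpha)$ for $j\le r$ and $\alpha\in\{0,\dots,N\}^k$. The visible PRVs are the $(s,0)$ with $s\le m$. The PRV $(j,\alpha)$ has logvar set $A_j\triangle\operatorname{odd}(\alpha)$ and path vector $x^\alpha v_j$.*

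**Proof.** For $\alpha\ne0$, pick $i$ with $\alpha_i>0$, and let $\alpha'$ result from lowering $\alpha_i$ by one. Add an edge $(j,\alpha)\to(j,\alpha')$ of weight 1. The two logvar sets differ exactly in $i$, so this edge multiplies by $x_i$.

For $j>m$ and each monomial $x^\alpha$ in entry $s$ of $v_j$, add an edge $(j,0)\to(s,\alpha)$ whose weight is the coefficient of that monomial. Here $\operatorname{odd}(\alpha)=A_j\triangle L_s$, so both ends have logvar set $A_j$.

The graph is acyclic, and Eq. (5) yields the stated path vectors. Give $(j,\alpha)$ the variance $\gamma_j\binom N\alpha$. Since $\sum_\alpha\binom N\alpha x^{2\alpha}=\omega^N$, Eq. (6) equals $\omega^NG$. □

**Theorem 2.** *If node variances may be zero, a family is marginal if and only if it has a symbol that is a sum of squares. Every such symbol is a coefficientwise limit of marginal symbols of networks with positive variances on one fixed graph.*

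**Proof.** Equation (6) remains valid for zero variances, which gives necessity. Conversely, use Lemma 3 to write the symbol as $\sum_{j>m}v_jv_j^T$ with typed vectors, and take the graph of Lemma 4. Give variance 1 to the PRVs $(j,0)$ with $j>m$, and variance $\delta$ to all others. The resulting symbol is affine in $\delta$ and is the required one at $\delta=0$. □

### 6.3. Finitely many domain sizes

On a finite set of sizes, only a consistency condition remains.

**Theorem 3.** *Let positive definite matrices $\Sigma(n)$ of the form (2) be given for finitely many $n$. They extend to a marginal family if and only if $\Sigma^B(n)=\Sigma^B(n')$ whenever both strata occur and $n,n'$ agree outside $B$.*

**Proof.** Necessity follows from Definition 4. Conversely, the condition assigns a well-defined positive definite matrix to each of the distinct points $y=\xi_B(n)$ of the occurring strata. Let $r$ be the number of these points. Extend each matrix by an identity block to an $m\times m$ matrix $F_y$. For $N=2r$ and small $\epsilon>0$, put

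$$U_y=\bigl(\omega(y)^{-N}F_y-\epsilon I\bigr)^{1/2}.$$

If $y^{L_s\triangle L_t}=0$, then $s\ne t$ and $B\not\subseteq L_s\cap L_t$, so $(U_y)_{st}=0$. Interpolation therefore yields polynomials $h_{st}$ of degree less than $r$ such that $U_{st}=x^{L_s\triangle L_t}h_{st}(x_1^2,\dots,x_k^2)$ satisfies $U(y)=U_y$ at all $r$ points. The columns of $U$ are typed. By Lemma 4, $\omega^N(\epsilon I+UU^T)$ is a marginal symbol, and it takes the values $F_y$. □

For a single $n$, the condition is empty. Thus, with latent PRVs, every positive definite matrix of the form (2) occurs, which is a converse of [1, Lemma 3].

## 7. Representing families with evidence

Conditioning inverts covariance matrices and thereby introduces denominators. We use them to cancel both the factor $\omega^N$ of Lemma 4 and the denominator that is needed to write a positive function as a sum of squares.

### 7.1. Clearing denominators

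**Lemma 5.** *Let $G$ be symmetric and graded with $G\succeq cI$ for some $c>0$. Then there is a polynomial $q\ge1$, even in every variable, such that $q^2G-\frac c4(1+q^2)I$ is a sum of squares.*

**Proof.** Let $\mathcal Q$ consist of the polynomials $1+\sigma$ that are even in every variable, where $\sigma$ is a sum of squares. This set is closed under products. If $f$ has no real zero, Fact 1 gives $\sigma_1f^2=1+\sigma_2$. The product of the $2^k$ sign-changed copies of $1+\sigma_2$ is a multiple of $f$ in $\mathcal Q$. So finitely many regular functions always have a common denominator in $\mathcal Q$.

If $f$ is a positive polynomial and $\sigma_1f=1+\sigma_2$, then

$$f=\frac{f^2\sigma_1(1+\sigma_2)}{(1+\sigma_2)^2}.$$

A positive regular function is a positive polynomial divided by the square of a polynomial without real zeros. Hence it is a sum of squares of regular functions.

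The leading principal minors of $G-\frac c2I$ are positive everywhere. Gaussian elimination gives $G-\frac c2I=U\Delta U^T$, with $U$ regular and $\Delta$ diagonal, regular, and positive. Thus $G-\frac c2I=\sum_jw_jw_j^T$ with regular vectors $w_j$. Let $q=1+\sigma\in\mathcal Q$ be their common denominator. Then

$$q^2G-\tfrac c4(1+q^2)I=\sum_j(qw_j)(qw_j)^T+\tfrac c4(2\sigma+\sigma^2)I.\qquad\square$$

### 7.2. The case of distinct domains

**Theorem 4.** *A family is conditional if and only if it has a symbol $F$ such that, for some $c>0$,*

$$F(x)\succeq\frac{c}{\prod_i(1+x_i^2)}\,I\qquad\text{for all }x\in\mathbb R^k.\tag{8}$$

*In that case, $m$ evidence PRVs suffice.*

**Proof.** Necessity is part of Lemma 2. For sufficiency, we build a prior and a noisy measurement whose precisions add up to $F^{-1}$.

*Step 1: The prior.* By Fact 2, there are $\kappa$ and $d$ with $F\prec F_0:=\kappa\omega^dI$. Lemma 4, applied to $\kappa I$, gives a network with visible PRVs $X_1,\dots,X_m$ and marginal symbol $F_0$. Put

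$$H=(F^{-1}-F_0^{-1})^{-1}.$$

This matrix is graded and satisfies $H\succeq F$. Hence $\omega H\succeq cI$.

*Step 2: The measurement noise.* Lemmas 5 and 3, applied to $\omega H$, give

$$q^2\omega H=\sum_j\gamma_jv_jv_j^T$$

with $\gamma_j>0$ and typed polynomial vectors $v_j$, where $v_s=e_s$ and $v_{m+s}=qe_s$ for $s\le m$. Apply Lemma 4 with a sufficiently large odd $N=2D+1$. This gives a second network, disjoint from the first. We call its visible PRVs $Y_1,\dots,Y_m$. Their marginal symbol is

$$\omega^{2D+2}q^2H=g^2H,\qquad g=q\,\omega^{D+1}.$$

*Step 3: The signal.* For all $s\le m$, $\beta\in\{0,\dots,D\}^k$, and $A\subseteq[k]$, add an edge of weight $\binom D\beta$ from $X_s$ to the PRV $(m+s,\,2\beta+\mathbf 1_A)$ of the second network. That PRV has logvar set $L_s\triangle A$, so the edge contributes the factor $x^A$. In the GBN at $x$, the total effect of $X_s$ on the vector $Y$ is therefore

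$$\sum_{\beta,A}\binom D\beta\,x^A\cdot x^{2\beta}x^A\,qe_s=\omega^D\cdot\omega\cdot qe_s=g\,e_s.$$

*Step 4: Conditioning.* All new edges lead from the first network to the second, so the graph is acyclic. In the GBN at $x$, the vector $X$ has covariance $F_0$, and $Y=gX+\eta$ with $\eta$ independent of $X$ and of covariance $g^2H$. Since $g$ has no real zero, the precision of $X$ given $Y$ is

$$F_0^{-1}+g^2(g^2H)^{-1}=F_0^{-1}+H^{-1}=F^{-1}.$$

By Lemma 2, the query with evidence PRVs $Y_1,\dots,Y_m$ has symbol $F$. □

The same lemmas determine how a conditional mean can depend on the evidence.

**Corollary 1.** *Let $O$ and $E$ be disjoint sets of PRVs. A family of matrices on $gr(O)\times gr(E)$ is the regression matrix $\Sigma_{OE}\Sigma_{EE}^{-1}$ of some network if and only if it has a symbol.*

**Proof.** Necessity is part of Lemma 2. Given a graded matrix $R$, let

$$H=\begin{pmatrix}I+RR^T&R\\R^T&I\end{pmatrix}.$$

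This matrix is graded and positive definite. Fact 2, applied to $\|H^{-1}\|$, gives $\omega^dH\succeq cI$ for some $d$ and $c>0$. By Lemmas 3 to 5, some $q^2\omega^{N+d}H$ is a marginal symbol on $O\cup E$. The scalar factor cancels in the regression matrix, which therefore has symbol $R$. □

### 7.3. Allowing for shared domains

Shared domains remove two restrictions: the rate in Eq. (8), and the requirement that $\Sigma^B(n)$ does not depend on the sizes in $B$. The remaining condition can be read off the coefficients used in [1].

**Theorem 5.** *A family is conditional with shared domains if and only if it has the form (2), where*

*(a) each $\rho^A_{st}$ is a rational function of $n$ whose denominator has no zero in $[0,\infty)^k$, and*

*(b) every stratum (4) is positive definite for every real $n\in[0,\infty)^k$.*

**Proof.** Call a rational function *pole-free* if it has a denominator without zeros at nonnegative arguments. Squares of vectors are taken entrywise.

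*Necessity.* Let $F(x,y)$ be the symbol of the query, where the variables $y$ belong to the additional logvars. It is even in $y$, because no visible PRV contains these logvars. Multiplying numerators and denominators by the sign-changed copies of the denominators shows that

$$F_{st}=x^{L_s\triangle L_t}\,h_{st}(x^2,y^2)$$

with $h_{st}$ pole-free. Write $z=x^2$, and replace each entry of $y^2$ by the size $n_i$ of the domain that it shares. This gives a pole-free function $h(z,n)$.

The operations $h\mapsto h|_{z_i=0}$ and $h\mapsto(h-h|_{z_i=0})/z_i$ preserve pole-freeness. For the second one, the numerator over a common denominator is divisible by $z_i$. Applying them for each $i\in L_s\cap L_t$ yields

$$h(z,n)=\sum_{A\subseteq L_s\cap L_t}z^{(L_s\cap L_t)\setminus A}\,h_A(z,n),$$

where $h_A$ is pole-free and does not involve $z_i$ for $i\in A$. Put $\rho^A_{st}(n)=h_A(n,n)$.

At $x=\xi_B(n)$, the terms with $A\not\supseteq B$ vanish, so $F_{st}$ takes the value (4). For integer $n$, this proves that the family has the form (2) with these coefficients. For real $n\ge0$, it shows that each stratum is a principal submatrix of a value of $F$, and hence positive definite.

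*Sufficiency.* Fact 2, applied to the reciprocals of the smallest eigenvalues, gives $c>0$ and $d\ge1$ such that

$$\prod_i(1+n_i)^d\;\Sigma^B(n)\succeq2cI$$

for all $B$ and all real $n\ge0$. Add $d$ logvars for each domain $i$, with variables $y_{1i},\dots,y_{di}$. From now on, $\omega$ is the product over all variables $x$ and $y$. Define

$$G_{st}=\sum_A\rho^A_{st}(y_{11}^2,\dots,y_{1k}^2)\,x^{L_s\setminus A}x^{L_t\setminus A},\qquad\phi=\sum_ix_i^2(x_i^2-y_{1i}^2)^2+\sum_{l,i}(y_{li}^2-y_{1i}^2)^2.$$

By (a), $G$ is graded. By Lemma 1, it grounds to the given family when the additional logvars have their shared sizes.

Consider a zero of $\phi$, and put $n_i=y_{1i}^2$. Sign changes conjugate $G$ by a diagonal sign matrix, so we may assume $x=\xi_B(n)$ for some $B$. There, $G_{st}=0$ unless $L_s\cap B=L_t\cap B$. The block of PRVs with $L_s\cap B=B'$ is a principal submatrix of $\Sigma^{B'}(n)$. Since $\omega\ge\prod_i(1+n_i)^d$ at this point, the smallest eigenvalue $\mu$ of $\omega G$ is at least $2c$.

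Consequently, $\phi$ is positive on the closed semialgebraic set $\{\mu\le c\}$. By Fact 2, $(c-\mu)/\phi\le\kappa\omega^r$ on that set, for some $\kappa>0$ and $r\in\mathbb N$. The graded matrix

$$F=G+\kappa\omega^r\phi\,I$$

then satisfies $\omega F\succeq cI$ everywhere, and Theorem 4 realizes it. Grounding with shared sizes evaluates $F$ only at zeros of $\phi$, where $F=G$. □

### 7.4. What evidence adds

For one logvar and one visible propositional randvar, Theorems 1 and 4 show that every polynomial conditional variance is also a marginal variance. This fails for several logvars.

**Theorem 6.** *The polynomials*

$$f=2+n_1n_2(n_1+n_2-3),\qquad\tilde f=1+\sum_{i=1}^3n_i\prod_{j\ne i}(n_i-n_j)$$

*are conditional variances of a propositional randvar, for two and three logvars respectively. The first is not a marginal variance. For the second, there is no marginal variance $h$ and constant $\kappa$ with $\tilde f/\kappa\le h\le\kappa\tilde f$ on $\mathbb N^3$. Both negative statements remain true with shared domains and zero node variances.*

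**Proof.** Both polynomials are at least 1 for real $n\ge0$, by the inequality of arithmetic and geometric means and by Schur's inequality. So Theorem 4 applies.

By Eq. (6), a marginal variance is a sum of terms $n^Ap(n)^2$ with polynomials $p$. This remains true with zero variances. It also remains true with shared domains, after absorbing even powers into $p$.

Suppose that $f(x_1^2,x_2^2)$ is a sum of squares. The exponents of the squared polynomials lie in half of its Newton polygon. So only $1$, $x_1x_2$, $x_1^2x_2$, and $x_1x_2^2$ can appear. The coefficient of $x_1^2x_2^2$ is then nonnegative, but it equals $-3$.

Now suppose that $\tilde f/\kappa\le h\le\kappa\tilde f$. Growth along integer rays shows that every term $n^Ap^2$ of $h$ has degree at most 3. By homogeneity and continuity, the cubic parts $h_3$ and $\tilde f_3$ satisfy the same inequalities for all real $n\ge0$.

The form $h_3$ is a sum of terms $n_i\ell(n)^2$, with $\ell$ a linear form, and of a term $\gamma n_1n_2n_3$ with $\gamma\ge0$. Each term vanishes at the zeros $(1,1,1)$, $(1,1,0)$, $(1,0,1)$, and $(0,1,1)$ of $\tilde f_3$. Hence $\gamma=0$. The three zeros with $n_i=1$ are linearly independent, so each $\ell$ is zero. Thus $h_3=0$, which contradicts $\tilde f_3(1,0,0)=1$. □

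### 7.5. Example families

**Example 2.** Consider one population of size $n$, a propositional randvar $X$, and a PRV $Y(P)$.

1. The variance $1/(1+n)$ for $X$ is conditional, and it attains the rate in Eq. (8).
2. The variance $1/(1+n^2)$ violates Eq. (8). It is conditional once domains may be shared.
3. The variance $1+8(n-1)(n-2)$ is positive at every integer. It violates Theorem 5(b), so it is not conditional even with shared domains.
4. The covariance $I-\mathbf 1\mathbf 1^T/(2n)$ on $gr(Y)$ is positive definite for every $n$. It violates Theorem 5(a), because a coefficient has a pole at 0.
5. The conditional mean of $X$ given $gr(Y)$ cannot be the average $\frac1n\sum_cY(c)$ for all $n$, since this would require the symbol $1/x$. By Corollary 1, $a(n)\sum_cY(c)$ is possible for every rational $a$ without poles in $[0,\infty)$.

## 8. Complexity analysis

### 8.1. Size of a representing network

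The run-time bounds of [1] are exponential in the largest number of logvars per PRV. Our constructions use PRVs with all $2^k$ logvar sets. This cannot be avoided in general.

**Theorem 7.** *Suppose that, in a network with distinct domains, a propositional randvar has a polynomial conditional variance $f(n)$. For every vertex $\alpha$ of the Newton polytope of $f$, the network contains a PRV with logvar set $\operatorname{odd}(\alpha)$.*

**Proof.** In the GBN at $x$, the randvar minus its conditional mean equals $\sum_ur_u\varepsilon_u$. Each $r_u$ is regular of parity $L_u$, because it is an entry of a product of graded matrices. Hence

$$f(n)=\sum_u\lambda_u\,n^{L_u}g_u(n)^2$$

with rational functions $g_u$. Choose $w\in\mathbb R^k$ with rationally independent entries such that $\alpha$ is the unique maximizer of $w\cdot\beta$ over the polytope. Put $n_i=t^{w_i}$ and let $t\to\infty$.

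Every nonzero summand is asymptotic to $c_ut^{w\cdot\beta_u}$, where $c_u>0$, $\beta_u\in\mathbb Z^k$, and $\operatorname{odd}(\beta_u)=L_u$. Positive terms cannot cancel, so $w\cdot\beta_u=w\cdot\alpha$ for some $u$. Rational independence gives $\beta_u=\alpha$. □

Thus the variance $1+n_1\cdots n_k$, which a single edge realizes, needs a PRV with $k$ logvars. The variance $\prod_i(1+n_i)$ needs $2^k$ PRVs even with evidence, and Lemma 4 attains this number.

### 8.2. Deciding representability

For a symbol with rational coefficients, the condition of Theorem 4 is a first-order statement about the reals and is therefore decidable [6]. With $k$ as part of the input, it is coNP-hard already for quadratic variances. Indeed, $1+n^TQn$ is a conditional variance exactly when $Q$ is copositive, and testing copositivity is coNP-complete [21].

In contrast, validity at all integer sizes is undecidable. For an integer polynomial $p$, the polynomial $2p^2-1$ is positive on $\mathbb N^k$ exactly when $p$ has no zero there. By the negative solution of Hilbert's tenth problem [22], the valid polynomial variances are not recursively enumerable. So any formalism in which representability is semidecidable must miss some of them.

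## 9. Conclusion and future work

We have characterized the covariance families that parameterized GBNs produce when whole PRVs are observed. A network has a meaning at fractional domain sizes and at size zero. With shared domains, remaining pole-free and positive definite there is the only restriction on a rational Kronecker family. Without evidence, positivity must be witnessed by a sum of squares, which is a strictly stronger requirement from two logvars on.

Three questions remain open. First, for two or more logvars and positive node variances, Theorem 2 describes the marginal families only up to limits, and we have no counterpart of Theorem 1. Second, we have not bounded the size of the network in Theorem 4, which depends on the degrees in Lemma 5. Third, our results do not cover evidence on parts of a PRV, or languages in which one randvar occurs with several argument patterns. In such languages, inequality constraints create factors like $n(n-1)$, so the condition on small fractional sizes has to change.
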